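\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tth}{\widetilde{\theta}_{t+1}}
\newcommand{\tom}{\widetilde{\omega}_{t+1}}

\title{A Short Analysis of Differentially Private Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference learning with a nonlinear value function can be written as a stochastic nonconvex-strongly-concave minimax problem. Zhao, Ze, Dong, Wang and Li proposed a noisy momentum method for this problem, DPTD, and bounded its utility by $\widetilde{\mathcal O}\big((d\log(1/\delta))^{1/8}/(n\epsilon)^{1/4}\big)$, where $n$ is the number of transitions and $d$ the dimension. We give a short, self-contained proof of this theorem for the same algorithm, metric and constraints, and for a wider range of step sizes. The proof freezes the dual maximizer at the next iterate and locates it with one inequality. It needs no differentiability of the primal objective, no Lipschitz bound for the maximizer, and no recursion for the distance to the maximizer. We also prove the accompanying privacy theorem directly, with its original constants.
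\end{abstract}

\section{Introduction}

Temporal difference (TD) learning estimates the value of a policy from observed transitions, which may contain personal data. With a smooth nonlinear value function, the task takes the form $\min_{\theta\in\Theta}\max_{\omega\in\Omega}F(\theta,\omega)$, where $F$ is nonconvex in $\theta$ and strongly concave in $\omega$. Zhao et al.~\cite{zhao} introduced differentially private TD learning (DPTD), which adds Gaussian noise to both gradient estimators of a momentum descent ascent method. Their main result is a utility bound \cite[Theorem 5.2]{zhao} at the noise level given by their privacy theorem \cite[Theorem 5.1]{zhao}.

Their utility proof regards the dual iterate as chasing a moving target, the maximizer $\omega^*(\theta_t)$. It needs a Lipschitz bound for $\omega^*$, a descent inequality for $J=\max_\omega F(\cdot,\omega)$, a contraction towards a fixed target, and a correction for the motion of the target. These four lemmas are imported from \cite{lin,qiu}. They are then combined with two variance recursions in a Lyapunov function of four terms.

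In this paper we show that all four lemmas can be dropped. We use the known potential $2J-F$, but never differentiate it. If $w=\omega^*(\theta_{t+1})$ is the maximizer at the \emph{next} iterate, then the smooth function
\[
(\theta,\omega)\mapsto 2F(\theta,w)-F(\theta,\omega)
\]
lies below $2J-F$ and touches it at the next iterate. So the potential falls at least as much as this function does. To estimate that fall we only need the distance from $\omega_t$ to $w$, and strong concavity bounds it by the current step and the current gradient error. The same bound controls the dual term of the utility metric, so no distance has to be carried from one iteration to the next.

Our contributions are as follows.
\begin{itemize}
\item We prove the utility theorem from three lemmas of a few lines each, with explicit constants and no imported estimates. The condition $\eta\le\mu/(4L^2)$ on the dual step size is relaxed to $\eta\le1/(4L)$.
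\item We prove the privacy theorem for the primal and dual sides together. One Taylor expansion replaces the general subsampling theorem used in \cite{zhao}.
\item We make two limitations of the original statements explicit. The rate requires an upper bound on $\epsilon$, and the side conditions of the privacy theorem fail at the prescribed horizon when that horizon is large. Section~\ref{sec:utility} explains both and gives a remedy for the second.
\end{itemize}

\paragraph{Notations}
Norms are Euclidean, $(x,y)$ is the vector obtained by stacking $x$ and $y$, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. We write $z=(\theta,\omega)$ and $a_+=\max\{a,0\}$. Our $L$ is the constant $L_F$ of \cite{zhao}.

\section{Related Work}

\paragraph{Temporal Difference Learning and Minimax Optimization}
Smooth nonlinear TD learning goes back to Maei et al.~\cite{maei}, and its minimax form to Wai et al.~\cite{wai}. Without noise, DPTD is the method of Qiu et al.~\cite{qiu}, whose analysis is followed in \cite{zhao}. Smoothness of $J$ and a recursion for $\|\omega_t-\omega^*(\theta_t)\|^2$ also underlie the analyses of related methods by Lin et al.~\cite{lin} and Guo et al.~\cite{guo}.

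The work closest to our argument measures dual progress by the gap $J-F$. Yang et al.~\cite{ykh,yolh} use potentials $J+c(J-F)$ for unconstrained alternating methods, together with smoothness of $J$. Chen et al.~\cite{chen} use the gap for a decentralized variance-reduced method with a dual constraint, and Li et al.~\cite{li} use $2J-F$ itself for perturbed descent ascent. Our other ingredients also have precedents. Freezing a maximizer is the first step in the proof of Danskin's theorem \cite{danskin}. Lemma~\ref{lem:dual} is a projection error bound of the kind due to Pang \cite{pang}, and Lemma~\ref{lem:mom} is the usual moving-average estimate \cite{wfl,grw}. What we add is the combination of the frozen maximizer with an error bound that holds along the whole primal step. This is what makes the regularity theory of $J$ and $\omega^*$ unnecessary.

\paragraph{Differential Privacy and Applications}
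The privacy proof in \cite{zhao} quotes a subsampling lemma of Wang et al.~\cite{wjeg}, which rests on \cite{wbk}. We prove the one-sample case that DPTD needs. Expanding a moment of the likelihood ratio in the sampling rate is an established technique \cite{abadi,mtz,birrell}, and our passage from moments to privacy is that of \cite{abadi,mironov}. Zhang et al.~\cite{zhang} later obtained better private rates for other algorithms, with minibatches and an unconstrained primal variable. Their analysis also uses the regularity of $J$ and $\omega^*$, and it does not cover DPTD.

\section{Preliminaries}

\subsection{Policy Evaluation}

Let $V_\theta$ be a parametrized value function, $R$ the reward and $\gamma$ the discount factor. For a transition $\xi=(s,a,s')$, put
\[
f(\theta,\omega;\xi)=\big(R(s,a)+\gamma V_\theta(s')-V_\theta(s)\big)\ip{\nabla_\theta V_\theta(s)}{\omega}-\tfrac12\ip{\nabla_\theta V_\theta(s)}{\omega}^2 .
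\]
Minimizing the mean squared projected Bellman error leads to the problem \cite{wai}
\[
\min_{\theta\in\Theta}J(\theta),\qquad J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega),\qquad F(z)=\Ex_{\xi\sim\Xi}f(z;\xi).
\]
The form of $f$ plays no further role. We use only the six assumptions of \cite{zhao}.

\begin{asmp}[Existence of solutions]\label{a:exist}
$J^*=\min_\Theta J$ is finite.
\end{asmp}

\begin{asmp}[Lipschitz continuity of $\nabla F$]\label{a:smooth}
$\nabla F$ is $L$-Lipschitz on $\Theta\times\Omega$.
\end{asmp}

\begin{asmp}[Stochastic $G$-Lipschitz]\label{a:G}
Each $f(\cdot\,;\xi)$ is $G$-Lipschitz, so that $\|\nabla f(z;\xi)\|\le G$.
\end{asmp}

\begin{asmp}[Convex sets]\label{a:convex}
$\Theta,\Omega\subseteq\mathbb R^d$ are closed and convex. They may be unbounded.
\end{asmp}

The next assumption gives $F(\theta,\cdot)$ a unique maximizer $\omega^*(\theta)$ on $\Omega$. As in \cite{zhao} we have $\mu\le L$, which is automatic unless $\Omega$ is a point.

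\begin{asmp}[Strong concavity]\label{a:concave}
Each $F(\theta,\cdot)$ is $\mu$-strongly concave:\footnote{In \cite{zhao,qiu}, strong concavity is paraphrased as concavity together with $\|\nabla_\omega F(\theta,\omega)-\nabla_\omega F(\theta,\omega')\|\ge\mu\|\omega-\omega'\|$. With gradients taken in the affine hull of $\Omega$, both forms say that the Hessian, which exists almost everywhere, is at most $-\mu I$.} for $\omega,\omega'\in\Omega$,
\[
\ip{\nabla_\omega F(\theta,\omega)-\nabla_\omega F(\theta,\omega')}{\omega'-\omega}\ge\mu\|\omega'-\omega\|^2 .
\]
\end{asmp}

We state the sampling assumption in the two forms in which the proofs of \cite{zhao} use it. They coincide when $\Xi$ is the uniform law on the dataset.

\begin{asmp}[Sampling i.i.d.\ data]\label{a:iid}
The samples $\xi_0,\xi_1,\dots$ are independent. In the privacy analysis each is uniform on the dataset $S$ of $n$ transitions. In the utility analysis each has law $\Xi$, so that $\Ex\nabla f(z;\xi_t)=\nabla F(z)$.
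\end{asmp}

\subsection{Differential Privacy}

\begin{defn}[DP under state-action-state \cite{zhao}]
Two datasets of $n$ transitions are neighbouring if they differ in one transition. For $\epsilon>0$ and $\delta\in(0,1)$, a mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\mathbb P(\mathcal M(S)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(\hat S)\in A)+\delta$
for all neighbouring $S,\hat S$ and all events $A$.
\end{defn}

\section{Algorithm}

Algorithm~\ref{alg} restates DPTD. We write $z_t=(\theta_t,\omega_t)$ for the iterate and $g_t=(p_t,d_t)$ for the gradient estimator. The noise vectors $u_t=(u_t^p,u_t^d)\sim N(0,\sigma^2I_{2d})$ are independent of each other and of the samples.

\begin{algorithm}[ht]
\caption{DPTD \cite{zhao}}\label{alg}
\textbf{Input}: $z_0\in\Theta\times\Omega$ and $\kappa,\eta,\alpha,\beta,\nu_t>0$, with averaging weights $\nu_t,\alpha\nu_t,\beta\nu_t\le1$.\\
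\textbf{Initialize}: $g_0=\nabla f(z_0;\xi_0)+u_0$.
\begin{algorithmic}[1]
\FOR{$t=0,\dots,T-1$}
\STATE $\tth=\mathcal P_\Theta(\theta_t-\kappa p_t)$, \quad $\tom=\mathcal P_\Omega(\omega_t+\eta d_t)$.
\STATE $z_{t+1}=z_t+\nu_t\big((\tth,\tom)-z_t\big)$.
\STATE $p_{t+1}=(1-\alpha\nu_t)p_t+\alpha\nu_t\nabla_\theta f(z_{t+1};\xi_{t+1})+u_{t+1}^p$.
\STATE $d_{t+1}=(1-\beta\nu_t)d_t+\beta\nu_t\nabla_\omega f(z_{t+1};\xi_{t+1})+u_{t+1}^d$.
\ENDFOR
\STATE \textbf{Output:} $(\bar\theta,\bar\omega)=z_\tau$, for an independent uniform index $\tau\in\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Both theorems concern the following noise level. Fix $\beta'\in(0,1)$ and set
\begin{equation}\label{eq:noise}
\alpha'=1+\frac{\log(1/\delta)}{(1-\beta')\epsilon},\qquad
\sigma^2=\frac{14G^2T\alpha'}{n^2\beta'\epsilon}.
\end{equation}

\subsection{Privacy Analysis}

\begin{theorem}[Privacy under state-action-state]\label{thm:privacy}
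Let Assumptions \ref{a:G}, \ref{a:convex} and \ref{a:iid} hold, let $\sigma$ be given by Eq.~\eqref{eq:noise}, and put $\sigma'=\sigma/(2G)$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP provided that\footnote{In \cite{zhao} the factor in front of the logarithm is printed without the prime. We read it as $\sigma'^2$, as in the privacy theorem of \cite{wjeg}. This makes the condition invariant under rescaling $f$.}
\begin{equation}\label{eq:side}
\sigma'^2\ge0.7,\qquad \alpha'-1\le\frac23\,\sigma'^2\log\frac{n}{\alpha'(1+\sigma'^2)}.
\end{equation}
\end{theorem}

Given the past, $g_t$ is a mixture of $n$ Gaussians, and changing one transition moves one of their centres. The proof in Appendix~\ref{app:privacy} compares two such mixtures directly.

\subsection{Utility Analysis}\label{sec:utility}

\paragraph{Utility Metric}
Following \cite{qiu,zhao}, we measure the quality of the $t$-th iterate by
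\[
\M_t=\kappa^{-1}\|\tth-\theta_t\|+\|\nabla_\theta F(z_t)-p_t\|+L\|\omega_t-\omega^*(\theta_t)\|,
\]
and we put $\M(\bar\theta,\bar\omega)=\M_\tau$. Our potential is
\[
W(z)=2J(\theta)-F(z)-J^*=\big(J(\theta)-J^*\big)+\big(J(\theta)-F(z)\big)\ge0 .
\]

\begin{theorem}[Utility under state-action-state]\label{thm:utility}
Let Assumptions \ref{a:exist}--\ref{a:iid} hold, and let
\[
\alpha=\beta=3,\qquad 0<\eta\le\frac1{4L},\qquad 0<\kappa\le\frac{\eta\mu^2}{9L^2},\qquad \nu_t=\frac1{4\sqrt{t+b}},\qquad b\ge3 .
\]
For every $T\ge1$ and $\sigma\ge0$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Ex\,\M(\bar\theta,\bar\omega)^2\le\frac{148\sqrt{T+b}}{\kappa T}
\Big(W(z_0)+2\eta G^2\big(1+\log(T+1)\big)+8\eta\,d\sigma^2T\Big).
\end{equation}
In particular, let $\sigma$ be given by Eq.~\eqref{eq:noise}, let $T=Cn\epsilon/\sqrt{d\log(1/\delta)}$ for a constant $C$, and let $\epsilon=\mathcal O(\log(1/\delta))$. Then
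\begin{equation}\label{eq:rate}
\Ex\,\M(\bar\theta,\bar\omega)\le\widetilde{\mathcal O}\left(\frac{(d\log(1/\delta))^{1/8}}{(n\epsilon)^{1/4}}\right),
\end{equation}
and the gradient complexity is $2(T+1)=\mathcal O\big(n\epsilon/\sqrt{d\log(1/\delta)}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:utility}. As in \cite{zhao}, the notation $\widetilde{\mathcal O}$ hides a factor $\sqrt{\log(T+b)}$, and treats the constants of the problem, the parameters $\kappa,\eta,b,\beta',C$ and the initial potential as fixed.

\paragraph{Discussion}
Since $\mu/(4L^2)\le1/(4L)$, every choice of step sizes allowed in \cite[Theorem 5.2]{zhao} is allowed here. The proof uses $G^2$ only as a bound on the variance of $\nabla f$, so the case $\sigma=0$ also gives the $\widetilde{\mathcal O}(T^{-1/4})$ rate of \cite{qiu}.

The condition $\epsilon=\mathcal O(\log(1/\delta))$ is not displayed in \cite{zhao}, but it is used there when the summand $1$ of $\alpha'$ is absorbed into the other summand. Some such condition is necessary. The noise $u_t^p$ is symmetric and independent of the rest of $p_t-\nabla_\theta F(z_t)$, so $\Ex\M_t\ge\Ex\|u_t^p\|\ge\sigma\sqrt{2/\pi}$. If $\epsilon\to\infty$ with $n,d,\delta$ fixed, then $\sigma$ stays bounded away from zero, while the right side of Eq.~\eqref{eq:rate} tends to zero. Eq.~\eqref{eq:main} needs no such condition.

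Theorem~\ref{thm:utility} does not assume the side conditions \eqref{eq:side}, and this matters. At the prescribed horizon we have $d\sigma^2T=\mathcal O(G^2)$ by Eq.~\eqref{eq:budget} below, so $\sigma'^2\ge0.7$ forces $dT=\mathcal O(1)$. Hence, both here and in \cite{zhao}, the two theorems apply to the same run only for bounded $dT$. When $\Xi$ is uniform on $S$, one remedy is to replace each sampled gradient by the average over $S$. This multiplies the gradient complexity by $n$. The proof of Eq.~\eqref{eq:rate} is unchanged, and privacy then holds without \eqref{eq:side}, as shown at the end of Appendix~\ref{app:privacy}.

\section{Conclusions}

The utility bound for DPTD follows from an error bound, the descent inequality for a smooth function, and a variance recursion. Once the maximizer is frozen at the next iterate, there is no need to know how it depends on the primal variable. We have treated independent samples and the privacy of single transitions. Markovian sampling would affect only Lemma~\ref{lem:mom} among the three utility lemmas, since the other two hold on every sample path.

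\appendix

\section{Proof of Theorem \ref{thm:privacy}}\label{app:privacy}

Let $\phi_c$ be the density of $N(c,I)$. We need one lemma, which is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Moving one centre]\label{lem:mix}
Let $a,c_1,\dots,c_n$ have pairwise distances at most $h$, where $0<h^2\le10/7$. Put $Q=\frac1n\sum_i\phi_{c_i}$ and $P=Q+\frac1n(\phi_a-\phi_{c_1})$. Let $k>1$ be real, and suppose that $\lambda=\frac{h^2}{k(1+h^2)}$ satisfies $n\lambda\ge e^{3(k-1)h^2/2}$. Then
\[
\int P^kQ^{1-k}\le1+\frac{3.5\,k(k-1)h^2}{n^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
The output is a function of $\tau$ and the transcript $(g_0,\dots,g_{T-1})$. Let $\mathbf P,\mathbf Q$ be the densities of the transcript under two neighbouring datasets. Fixing $g_0,\dots,g_{t-1}$ fixes $z_t$. Since the gradients have norm at most $G$ and enter with weights at most $1$, the two conditional densities $P,Q$ of $g_t/\sigma$ have the form in Lemma~\ref{lem:mix}, with $h=2G/\sigma=1/\sigma'$. For $k=\alpha'$, the hypotheses of the lemma are exactly \eqref{eq:side}. By Eq.~\eqref{eq:noise},
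\begin{equation}\label{eq:onestep}
\int P^kQ^{1-k}\le\exp\Big(\frac{14k(k-1)G^2}{n^2\sigma^2}\Big)=e^{(k-1)\beta'\epsilon/T}.
\end{equation}
Integrating out $g_{T-1},\dots,g_0$ in turn gives $\int\mathbf P^k\mathbf Q^{1-k}\le e^{(k-1)\beta'\epsilon}$. By Markov's inequality, the set $\{\mathbf P>e^\epsilon\mathbf Q\}$ has $\mathbf P$-probability at most $e^{-(k-1)(1-\beta')\epsilon}=\delta$. Hence $\int_A\mathbf P\le e^\epsilon\int_A\mathbf Q+\delta$ for every event $A$.
\end{proof}

In the full-batch variant of Section~\ref{sec:utility}, $P$ and $Q$ are single Gaussians whose centres are at most $h/n$ apart. Then $\int P^kQ^{1-k}\le e^{k(k-1)h^2/(2n^2)}$, which gives Eq.~\eqref{eq:onestep} with no side conditions.

\section{Proof of Theorem \ref{thm:utility}}\label{app:utility}

Let $e_t=g_t-\nabla F(z_t)$ be the gradient error. Fix $t$ and abbreviate
\[
\nu=\nu_t\le\tfrac16,\qquad x=\tth-\theta_t,\qquad y=\tom-\omega_t,\qquad v=(x,y),
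\]
so that $z_{t+1}=z_t+\nu v$. Every estimate will be in terms of the scaled step length $s$ and the error $E$, where
\[
X=\frac{\|x\|}{\sqrt{\kappa\eta}},\qquad Y=\frac{\|y\|}{\eta},\qquad s=\sqrt{X^2+Y^2},\qquad E=\|e_t\| .
\]
The conditions on $\kappa$ and $\eta$ give
\begin{equation}\label{eq:scale}
\|v\|\le\eta s,\qquad L\|v\|\le s/4,\qquad L\|x\|\le\mu\eta X/3 .
\end{equation}
Let $\Ex_t$ denote expectation given $\xi_0,u_0,\dots,\xi_t,u_t$. These variables determine $z_{t+1}$. The next three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Error bound]\label{lem:dual}
For every $\theta$ on the segment from $\theta_t$ to $\tth$,
\[
\mu\|\omega^*(\theta)-\omega_t\|\le E+Y+s/2 .
\]
\end{lemma}

\begin{lemma}[Descent]\label{lem:descent}
$W(z_{t+1})-W(z_t)\le\eta\nu\big(-\frac{13}{48}s^2+\frac53sE\big)$.
\end{lemma}

\begin{lemma}[Momentum]\label{lem:mom}
$\Ex_t\|e_{t+1}\|^2\le(1-3\nu)E^2+\frac{\nu}{48}s^2+9\nu^2G^2+2d\sigma^2$.
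\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:utility}]
Let $\Phi_t=W(z_t)/\eta+2\|e_t\|^2\ge0$. By Lemmas \ref{lem:descent} and \ref{lem:mom},
\[
\Ex_t\Phi_{t+1}-\Phi_t\le-\nu\big(\tfrac{11}{48}s^2-\tfrac53sE+6E^2\big)+18\nu^2G^2+4d\sigma^2 .
\]
The bracket equals $\frac16(s-5E)^2+\frac1{16}s^2+\frac{11}6E^2$, so it is at least $\frac1{16}s^2+E^2$.

This quantity controls the metric. Apply Lemma~\ref{lem:dual} at $\theta=\theta_t$, and use $1\le L/\mu\le\frac13\sqrt{\eta/\kappa}$ and the Cauchy--Schwarz inequality:
\[
\M_t\le\sqrt{\frac\eta\kappa}\,s+E+\frac L\mu\Big(E+\frac32s\Big)
\le\sqrt{\frac\eta\kappa}\Big(\frac32s+\frac23E\Big)
\le\sqrt{\frac{37\eta}\kappa\Big(\frac{s^2}{16}+E^2\Big)} .
\]
Taking expectations and summing over $t$, we obtain
\[
\frac{\kappa}{37\eta}\sum_{t<T}\nu_t\,\Ex\M_t^2\le\Ex\Phi_0+18G^2\sum_{t<T}\nu_t^2+4d\sigma^2T .
\]
Here $\Ex\Phi_0\le W(z_0)/\eta+2G^2+4d\sigma^2$. Moreover $\nu_t\ge1/(4\sqrt{T+b})$ and $\sum_{t<T}\nu_t^2\le\frac1{16}\log(T+1)$. Since $\Ex\M_\tau^2=\frac1T\sum_{t<T}\Ex\M_t^2$, Eq.~\eqref{eq:main} follows.

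For the stated $\sigma$ and $T$,
\begin{equation}\label{eq:budget}
d\sigma^2T=\frac{14C^2G^2}{\beta'}\Big(\frac1{1-\beta'}+\frac{\epsilon}{\log(1/\delta)}\Big)=\mathcal O(G^2).
\end{equation}
Thus $\Ex\M_\tau\le(\Ex\M_\tau^2)^{1/2}=\mathcal O\big(T^{-1/4}\sqrt{\log(T+b)}\big)$, which is Eq.~\eqref{eq:rate}. The algorithm evaluates one primal and one dual gradient at each of $z_0,\dots,z_T$, which gives the gradient complexity.
\end{proof}

\section{Proof of Technical Lemmas}\label{app:lemmas}

We prove the three utility lemmas first and the privacy lemma last.

\subsection{Proof of Lemma \ref{lem:dual}}
\begin{proof}
Put $w=\omega^*(\theta)$ and $r=w-\tom$. Optimality of $w$ gives $\ip{\nabla_\omega F(\theta,w)}{r}\ge0$, and the projection defining $\tom$ gives $\ip{d_t-y/\eta}{r}\le0$. By strong concavity,
\[
\mu\|r\|^2\le\ip{\nabla_\omega F(\theta,\tom)}{r}
\le\ip{\nabla_\omega F(\theta,\tom)-d_t+y/\eta}{r}
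\le\big(L\|v\|+E+Y\big)\|r\| .
\]
The last step uses that $(\theta,\tom)$ is within $\|v\|$ of $z_t$. Hence $\mu\|w-\omega_t\|\le\mu\|r\|+L\|y\|\le E+Y+2L\|v\|$, and $2L\|v\|\le s/2$ by Eq.~\eqref{eq:scale}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\begin{proof}
Put $w=\omega^*(\theta_{t+1})$ and $H(\theta,\omega)=2F(\theta,w)-F(\theta,\omega)-J^*$. Then $H\le W$, with equality at $z_{t+1}$, and $\nabla H$ is $3L$-Lipschitz. Therefore
\[
W(z_{t+1})-W(z_t)\le H(z_{t+1})-H(z_t)\le\nu\ip{\nabla H(z_t)}{v}+\tfrac32L\nu^2\|v\|^2 .
\]
The last term is at most $\eta\nu s^2/16$, by Eq.~\eqref{eq:scale} and $\nu\le\frac16$. For the first term, write
\[
\ip{\nabla H(z_t)}{v}=\ip{g_t}{(x,-y)}-\ip{e_t}{(x,-y)}+2\ip{\nabla_\theta F(\theta_t,w)-\nabla_\theta F(z_t)}{x}.
\]
The two projections give $\ip{p_t}{x}\le-\|x\|^2/\kappa$ and $\ip{d_t}{y}\ge\|y\|^2/\eta$, so the first summand is at most $-\eta s^2$. The second is at most $\eta sE$. By Eq.~\eqref{eq:scale}, Lemma~\ref{lem:dual} at $\theta=\theta_{t+1}$, and $XY\le s^2/2$, the third is at most
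\[
2L\|x\|\,\|w-\omega_t\|\le\tfrac23\eta X\big(E+Y+s/2\big)\le\tfrac23\eta\,(sE+s^2).
\]
The claim follows, since $-1+\frac23+\frac1{16}=-\frac{13}{48}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mom}}
\begin{proof}
The update rule gives
\[
e_{t+1}=(1-3\nu)\big(e_t+\nabla F(z_t)-\nabla F(z_{t+1})\big)+3\nu\big(\nabla f(z_{t+1};\xi_{t+1})-\nabla F(z_{t+1})\big)+u_{t+1}.
\]
Under $\Ex_t$ the first summand is fixed. The other two are independent and centred, with second moments at most $9\nu^2G^2$ and $2d\sigma^2$. By Eq.~\eqref{eq:scale}, the first summand has norm at most $(1-3\nu)E+3\nu\cdot\frac{s}{12}$. By convexity, its squared norm is at most $(1-3\nu)E^2+3\nu\cdot\frac{s^2}{144}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mix}}
\begin{proof}
Expectations are under $Q$. Let $U=P/Q-1=(\phi_a-\phi_{c_1})/(nQ)$, so that $U>-1$ and $\Ex U=0$. We first show that
\begin{equation}\label{eq:moments}
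\Ex U^2\le3h^2/n^2,\qquad \Ex U_+^{k+1}\le n^{-k-1}e^{k(k+1)h^2/2}.
\end{equation}
By convexity, $Q^{-j}\le\frac1n\sum_i\phi_{c_i}^{-j}$ for $j>0$. The second bound now follows from $U_+\le\phi_a/(nQ)$ and $\int\phi_a^{k+1}\phi_c^{-k}=e^{k(k+1)\|a-c\|^2/2}$. For the first, put $A=e^{\|a-c_i\|^2/2}$, $B=e^{\|c_1-c_i\|^2/2}$ and $K=e^{h^2/2}$. Then
\[
\int\frac{(\phi_a-\phi_{c_1})^2}{\phi_{c_i}}=A^2+B^2-2ABe^{-\|a-c_1\|^2/2}\le A^2+B^2-\frac{2AB}{K}.
\]
The right side is convex in $(A,B)\in[1,K]^2$. Its values at the corners are $2-2/K$, $K^2-1$ and $2K^2-2K$, and the last is the largest. The ratio $2(e^{h^2}-e^{h^2/2})/h^2$ increases with $h$ and is below $3$ at $h^2=10/7$. This proves Eq.~\eqref{eq:moments}.

By Taylor's formula,
\[
\int P^kQ^{1-k}=\Ex(1+U)^k=1+k(k-1)I,\qquad I=\Ex\Big[U^2\int_0^1(1-r)(1+rU)^{k-2}\,dr\Big].
\]
It remains to show that $n^2I\le3.5h^2$.

\noindent\textbf{Case (a): $k\le2$.} The inner integrand is at most $(1-r)^{k-1}\le1$, so $n^2I\le3h^2$.

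\noindent\textbf{Case (b): $k>2$.} Jensen's inequality at the points $1$ and $U_+/\lambda$, with weights proportional to $1$ and $r\lambda$, gives
\[
(1+rU)^{k-2}\le(1+rU_+)^{k-1}\le(1+r\lambda)^{k-2}\big(1+r\lambda^{2-k}U_+^{k-1}\big).
\]
Since $(1+r\lambda)^{k-2}\le e^{k\lambda}\le e^{10/17}<1.81$, we get $I\le1.81\big(\frac12\Ex U^2+\frac16\lambda^{2-k}\Ex U_+^{k+1}\big)$. By Eq.~\eqref{eq:moments} and the hypothesis on $n\lambda$,
\[
n^2\lambda^{2-k}\,\Ex U_+^{k+1}\le\lambda\,e^{[k(k+1)-3(k-1)^2]h^2/2}\le\frac{h^2}{2}\cdot\frac{e^{3h^2/2}}{1+h^2}\le2h^2 .
\]
The middle step uses $k(k+1)-3(k-1)^2=3-(k-2)(2k-3)\le3$. The last step uses that $e^{3h^2/2}/(1+h^2)$ increases with $h$ and is below $4$ at $h^2=10/7$. Thus $n^2I\le1.81\big(\frac32+\frac13\big)h^2<3.5h^2$.
\end{proof}

\end{document}
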